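# Maximum, Mean, Minimum: The Critical Baselines of Regression-Based Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A\*PO, OAPL and the Kimi algorithm train language models by regressing log-probability ratios on rewards minus a baseline. Over unrestricted policies all of their baselines improve the reward, yet in experiments some train stably and others collapse. We determine which baselines are safe when parameters are shared. For binary rewards, the largest safe baseline is the maximum reward for tabular policies, the mean reward for log-linear policies, and the minimum reward for autoregressive policies. Above either of the last two thresholds, there is a one-parameter problem on which exact regression lowers the reward at every iteration, down to the worst value the class allows, from every initialization and for every step size. This covers every finite baseline temperature, including the exact log-partition function.

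At the mean baseline, any decrease of the sampled loss certifies a reward increase after a damped step, up to an error $O(\log|\Pi|/N)$ for a policy class $\Pi$ and $N$ prompts. No realizability, coverage or bounded-ratio assumption is needed. A token-level correction extends this certificate to logit interpolation in arbitrary autoregressive models, with no dependence on response length. For log-linear policies with linear rewards, damped mean-baseline regression converges to the global optimum at the exponential rate of exact mirror descent.

## 1 Introduction

A common way to train a language model against a verifier is to freeze a batch of responses and fit their log-probability ratios to centered rewards by least squares. The centering term is the baseline. KL-regularized policy mirror descent (PMD) prescribes a log-partition function. A\*PO and OAPL evaluate that function at a second, higher temperature (Brantley et al., 2025; Ritter et al., 2026), and Kimi uses the mean reward (Kimi Team, 2025).

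Anonymous (2026) shows that each baseline in this family has the same unrestricted optimum as a mixed KL–χ² objective. That paper also exposes a gap. At practical temperatures these optima almost coincide, but its finite-temperature runs fail while its mean-baseline runs remain stable. Regression even deteriorates in a run where the matching mixed objective does not. The paper leaves open how parameterization and stochastic optimization connect the baseline to stability.

We settle the worst-case form of the parameterization question. The amount by which the baseline exceeds the mean acts as a target for the KL divergence from the rollout policy. An unrestricted policy meets that target by suppressing wrong answers. A restricted policy may meet it more cheaply by suppressing all the answers it currently gives. This leads to an exact threshold for each of three standard parameterizations (Theorem 1). At the temperatures used by Anonymous (2026), a model whose only parameter is its stop-token logit already falls from a pass rate near 99% to one near 1%.

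We then prove guarantees for the mean baseline. After a damped step, the observed decrease in the training loss gives a lower bound on the gain in true reward, for any policy class and any optimizer (Theorem 2). A modified loss retains this property under token-level interpolation, where the original loss is unsafe. With linear rewards and log-linear policies, the iteration converges globally at every update temperature (Theorem 3).

## 2 Background and related work

We define the updates and policy classes, and then describe the closest earlier results.

### 2.1 Regression updates and parameterizations

Prompts $x$ have law $\rho$, responses $y$ lie in a countable set, and rewards $r(x,y)$ are binary. Policies have full support, and $J(\pi)$ denotes expected reward. For the rollout policy $\mu$ and a candidate $\pi$, write

$$p(x)=\mathbb E_\mu[r\mid x],\qquad w=\pi/\mu,\qquad u=\log w .$$

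Unmarked expectations are over $x\sim\rho$ and $y\sim\mu(\cdot\mid x)$.

**Regression losses.** A baseline rule is a continuous function $v:[0,1]\to\mathbb R$ of the pass rate. With $V=v(p(x))$ and update temperature $\beta>0$, the population loss and its decrease are

$$L(\pi)=\tfrac12\mathbb E(\beta u-r+V)^2,\qquad G(\pi)=L(\mu)-L(\pi).$$

Baseline temperature $b\in(0,\infty)$ gives $v(p)=b\log(1-p+pe^{1/b})$, which exceeds $p$ on $(0,1)$. The mean baseline $v(p)=p$ corresponds to $b=\infty$.

The sampled loss uses $N$ independent prompts with $n\ge2$ independent responses each:

$$\widehat L(\pi)=\frac1{2Nn}\sum_{i}(\beta u_i-\widehat A_i)^2,\qquad \widehat A_i=r_i-v(\widehat p_i).\tag{1}$$

Here $\widehat p_i$ is the pass rate of the group containing response $i$.

**Parameterizations.** A *tabular* policy has a free logit for each prompt and each of finitely many responses. A *log-linear* policy has the form $\pi_\theta(y\mid x)\propto\exp(\theta^\top\phi(x,y)+\phi_0(x,y))$. An *autoregressive* policy emits a bounded number of tokens from a countable alphabet, and each next-token distribution is log-linear in a shared $\theta$. The parameter ranges over the set where the normalizers are finite.

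**Damped updates.** At iteration $t$ we set $\mu=\pi_t$, take a minimizer $\widehat\theta_t$ of the loss, and update

$$\theta_{t+1}=\theta_t+\alpha(\widehat\theta_t-\theta_t),\qquad \alpha\in(0,1].\tag{2}$$

The usual algorithm has $\alpha=1$. For tabular and log-linear policies, (2) gives the *response-level mixture* $\pi_\alpha\propto\mu^{1-\alpha}\pi^\alpha$ of $\mu$ and the fitted policy $\pi$. For autoregressive policies it gives the *token-level mixture*, which applies the same formula to each next-token distribution. Both mixtures are defined for arbitrary policies, and the second amounts to averaging the logits of two models. We write

$$\tau=e^{1-1/\alpha}.$$

### 2.2 Baselines in off-policy updates

**Unrestricted optima.** Xu et al. (2026) identify the KL–χ² objective behind the mean baseline. Sakhi et al. (2026) describe the optimum for general baselines, and Anonymous (2026) determines which χ² coefficients the baseline temperature can produce. These characterizations optimize over all policies.

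**Drift and negative advantages.** Arnal et al. (2025) find that the limiting support of tabular off-policy REINFORCE changes abruptly when the baseline reaches the behavior policy's mean reward. Marek and Ryabinin (2026) observe that a negative expected advantage at a prefix repels the learner from the sampler, even after group centering. They remove this drift by centering the score. Our counterexamples exploit the same drift, and show that it can govern the global minimizer of a regularized loss throughout training. The safety of nonnegative weights is classical (Dayan and Hinton, 1997; see also Le Roux et al., 2025).

Our token-level correction builds on score centering and on Zhang (2026), whose sequence regression includes a path sum of token-level corrections. We use a Rényi divergence matched to the step size and add a penalty on the squared sum.

### 2.3 Existing guarantees and scope of our analysis

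The finite-sample bounds of Xu et al. (2026) assume a realizable target and bounded log-ratios. Cao et al. (2026) analyze a variance form of the loss under realizability, coverage and bounded log-ratios, and interpret a lowered baseline as pessimism. Bai et al. (2026) analyze regularized score centering under accurate fitting within a bounded token log-ratio radius, using a variance bound proportional to response length. These works use their assumptions to compare with an ideal policy. Theorem 2 drops the assumptions and instead certifies the improvement actually achieved.

Improvement bounds for conservative steps go back to Kakade and Langford (2002), and finite-sample certificates are known for importance-weighted estimators (Swaminathan and Joachims, 2015). Here the certificate is the regression loss itself, which has negative advantages and no importance weights.

Our negative results concern exact minimization of the population or sampled loss. They do not describe a particular gradient optimizer, and we report no experiments.

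## 3 The critical baselines of log-ratio regression

Appendix A contains all proofs. Let $K(x)=\mathrm{KL}(\mu\|\pi)=-\mathbb E[u\mid x]$, and let $D(x)=V-p(x)$ be the baseline gap. Splitting the residual into its mean and variance gives

$$L(\pi)=\tfrac12\,\mathbb E_x\Big[\operatorname{Var}_\mu(\beta u-r)+(\beta K-D)^2\Big].\tag{3}$$

The first term is, up to scaling, the REBEL loss (Gao et al., 2024). The second penalizes movement when $D\le0$. When $D>0$, it asks the policy to move $D/\beta$ nats away from $\mu$, in any direction. The consequences depend on the parameterization.

**Theorem 1 (Critical baselines).** *Fix $\beta>0$ and define $v^\star$ as follows.*

| Parameterization | Critical baseline $v^\star(p)$ |
|---|---|
| Tabular | $1$, the maximum reward |
| Log-linear | $p$, the mean reward |
| Autoregressive | $0$, the minimum reward |

*(a) Suppose $v\le v^\star$. For tabular and autoregressive policies, $J(\pi_{t+1})\ge J(\pi_t)$ on every problem and for every $\alpha$. For log-linear policies, $J(\pi_{t+1})\ge J(\pi_t)-\tau$ on every problem whenever $\alpha\le\beta/32$.*

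*(b) Suppose $v>v^\star$ on $[p_1,p_2]$, where $0<p_1<p_2<1$. In the log-linear and autoregressive cases, there is a problem with one prompt and one parameter whose attainable rewards form the interval $(p_1,p_2)$, with the following property. For every initialization and every $\alpha\in(0,1]$, the reward $J(\pi_t)$ strictly decreases and converges geometrically to $p_1$. In the tabular case, an undamped step can decrease the reward.*

The problems in (b) do not depend on $\alpha$. Their first step loses reward of order $\alpha$, while $\tau=o(\alpha)$, so the guarantee in (a) fails above the threshold.

Every finite baseline temperature is above the log-linear threshold on all of $(0,1)$. The interval in (b) can then be $[\varepsilon,1-\varepsilon]$ for arbitrarily small $\varepsilon$. The induced χ² coefficient is continuous at $b=\infty$ (Anonymous, 2026), but worst-case stability is not. The failure also occurs with sampled groups.

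**Proposition 1 (Collapse with finite batches).** *Fix $\beta>0$, $n\ge2$ and $0<p_1<p_2<1$. Take $b<\infty$ in the log-linear case or $b\le\infty$ in the autoregressive case. There is a problem of the form in Theorem 1(b) on which minimizing (1) decreases the reward at each of the first $T$ iterations, geometrically toward $p_1$, with probability at least $1-CT/N$. The constant $C$ does not depend on $T$, $N$ or $\alpha$.*

### 3.1 A reward certificate from the sampled loss

We now use the mean baseline. It removes the gap $D$ at the prompt. An autoregressive policy, however, is normalized at every prefix, and the gap reappears after any prefix whose value is below average. To correct for this, define

$$\Lambda(x,y)=-\frac1\alpha\sum_{z}\log\sum_a\mu(a\mid x,z)^{1-\alpha}\pi(a\mid x,z)^{\alpha}\ \ge0,$$

where $z$ runs over the proper prefixes of $y$. This is a sum of Rényi divergences of order $1-\alpha$, computable from the two models' logits. The *compensated loss* is

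$$\widehat L_{\rm c}(\pi)=\frac1{2Nn}\sum_i\Big[\big(\beta(u_i+\Lambda_i)-\widehat A_i\big)^2+(\beta\Lambda_i)^2\Big].\tag{4}$$

It mirrors (3) at $D=0$, with $\Lambda$ in the role of $K$, and it needs no critic.

**Theorem 2 (Loss decrease certifies improvement).** *Let $\Pi$ be any finite policy class chosen before the batch is drawn. Use the mean baseline and $\alpha\le\min\{1,\beta/32\}$. Consider either*

*(i) $\widehat G(\pi)=\widehat L(\mu)-\widehat L(\pi)$, with the response-level mixture $\pi_\alpha$; or*

*(ii) $\widehat G(\pi)=\widehat L_{\rm c}(\mu)-\widehat L_{\rm c}(\pi)$, with the token-level mixture $\pi_\alpha$ on responses of bounded length.*

*With probability at least $1-\delta$, every $\pi\in\Pi$ with $\widehat G(\pi)\ge0$ satisfies*

$$J(\pi_\alpha)-J(\mu)\ \ge\ \frac\alpha\beta\,\widehat G(\pi)-\frac{144\log(|\Pi|/\delta)}{N}-3\tau .$$

The last term is at most $3/N$ once $\alpha\le1/(1+\log N)$. The class may consist of arbitrary neural networks with unbounded log-ratios. Since the bound is uniform over $\Pi$, it covers any optimizer and any stopping rule. Appendix A.5 treats infinite classes by covering.

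**Corollary 1 (Repeated updates).** *At iteration $t$, minimize either loss on a fresh batch over a class $\Pi_t\ni\pi_t$ of size at most $M$, and take the corresponding mixture with $\alpha$ as in Theorem 2. Let $G_t$ be the largest expected loss decrease of a fixed member of $\Pi_t$, and put $\epsilon=144(1+\log M)/N+3\tau$. Then, in expectation over training,*

$$\frac1T\sum_{t<T}\mathbb E\,G_t\le\frac\beta\alpha\Big(\frac1T+\epsilon\Big).$$

*If each $\Pi_t$ contains the exact PMD update $\pi\propto\pi_te^{r/\lambda}$ for a fixed $\lambda\ge2+14\beta$, then the pass rates $p_t$ of $\pi_t$ satisfy*

$$\frac1T\sum_{t<T}\mathbb E\big[p_t(x)(1-p_t(x))\big]\le\frac{4\lambda}\alpha\Big(\frac1T+\epsilon\Big).$$

Neither bound depends on the response length. The restriction $\alpha=O(\beta)$ is necessary. Appendix A.7 gives a three-response log-linear problem on which one mean-baseline step takes the reward from $1/3$ to at most $2e^{-\alpha/(45\beta)}$.

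### 3.2 Global convergence with linear rewards

Consider log-linear policies with finitely many prompts and responses, and let $\rho_{\min}=\min_x\rho(x)>0$. Let $\bar r(x,y)$ be the pass probability given $x$ and the feature vector $\phi(x,y)$. It is the same under every $\pi_\theta$. We call the rewards *linear* if $\bar r=\theta_\star^\top\phi+c(x)$ and $\bar r$ is nonconstant on some prompt. Even then, the unrestricted regression optimum generally lies outside the class.

Let $\Phi$ be the matrix with rows $\phi(x,y)-\phi(x,y')$. After discarding parameter directions that do not affect the policy, it has full column rank. Define

$$\Gamma=\sup_W\big\|\Phi(\Phi^\top W\Phi)^{-1}\Phi^\top W\big\|_{\infty\to\infty}\ \ge 1,$$

where $W$ ranges over positive diagonal matrices. This supremum is finite for every matrix of full column rank (Stewart, 1989; Todd, 1990).

**Theorem 3 (Global convergence holds exactly at the mean).** *Suppose the rewards are linear. Let $J^\star=\mathbb E_x\max_y\bar r(x,y)$, and let $g$ be the smallest positive value of $\max_{y'}\bar r(x,y')-\bar r(x,y)$. For any $\beta>0$, run population mean-baseline regression with*

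$$\alpha\le\min\Big\{\frac\beta{32},\ \frac1{4\log(2\Gamma/\rho_{\min})}\Big\}.$$

*From every initialization, $J(\pi_t)$ is nondecreasing and*

$$J^\star-J(\pi_t)=\exp\big(-(\alpha/\beta)\,g\,t+o(t)\big).$$

*For every finite $b$, there is a problem with linear rewards on which $J(\pi_t)\not\to J^\star$ for every initialization and every $\alpha\in(0,1]$.*

The exponent is that of exact PMD on $\bar r$ with step size $\alpha/\beta$. The problem enters the step-size condition only through a logarithm. The $o(t)$ term can depend on the problem and the initialization.

### 3.3 From the constructions to observed training

**Remark 1 (Collapse through the stop token).** Take $\beta=0.001$, $b\le0.5$ and $[p_1,p_2]=[0.01,0.99]$. The log-linear problem of Theorem 1(b) is then a model that stops with the same probability after each token. Its only parameter is the stop logit, and longer responses are slightly less likely to be correct.

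Each response contains exactly one stop token. Lowering its logit therefore shifts all typical log-ratios by almost the same amount, which satisfies the second term of (3) at little cost in the first. Response length diverges and the pass rate tends to $0.01$. On the same problem, the mean baseline drives the pass rate to $0.99$. Any step that raises a mixed KL–χ² objective also raises the reward, because the penalties are nonnegative and vanish at $\mu$. Regression and its matching mixed objective thus move in opposite directions.

**Remark 2 (Reported diagnostics).** With $n=4$ and $b=0.5$, the three kinds of mixed group have gaps of about $0.227$, $0.217$ and $0.128$. At $\beta=0.001$, the loss asks for average log-ratios between $-227$ and $-128$ on these groups. The unrestricted optimum keeps the ratios of correct responses at or above one. In the deteriorating run of Anonymous (2026), the 99th percentile of the ratios instead falls below $10^{-3}$, and mean length reaches about 3,900 tokens. Both observations agree with Remark 1, although they do not prove that this mechanism caused the failure.

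## 4 Conclusion and future work

The largest safe baseline is the maximum, mean or minimum reward, according to whether the policy is tabular, log-linear or autoregressive. The χ² penalty associated with the unrestricted optimum does not prevent collapse in the last two classes. With the mean baseline and damping, the sampled loss certifies improvement, and compensation extends the certificate to token-level updates. Open questions include a finite-sample version of Theorem 3, the behavior of a few gradient steps on each batch, and the empirical performance of (4).

## AI use statement

This paper was written by an AI system. Its proofs have not been machine-checked.

## References

Anonymous. A unified KL–χ² geometry of approximate policy mirror descent. Submission to ICLR 2027, 2026.

C. Arnal et al. Asymmetric REINFORCE for off-policy reinforcement learning: Balancing positive and negative rewards. arXiv:2506.20520, 2025.

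H. Bai, C. Ye, X. Zhang, A. Kumar, and T. Zhang. Regularized score centering. arXiv:2611.21791, 2026.

K. Brantley et al. Accelerating RL for LLM reasoning with optimal advantage regression. arXiv:2505.20686, 2025.

H. Cao, Y. Yuan, and T. Xie. Anatomy of off-policy policy gradient: Importance sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.

P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 9:271–278, 1997.

Z. Gao et al. REBEL: Reinforcement learning via regressing relative rewards. *NeurIPS*, 2024.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Kimi Team. Kimi k1.5: Scaling reinforcement learning with LLMs. arXiv:2501.12599, 2025.

N. Le Roux et al. Tapered off-policy REINFORCE: Stable and efficient reinforcement learning for LLMs. arXiv:2503.14286, 2025.

M. Marek and M. Ryabinin. Score centering stabilizes off-policy reinforcement learning. arXiv:2609.20807, 2026.

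D. Ritter et al. LLMs can learn to reason via off-policy RL. arXiv:2602.19362, 2026.

O. Sakhi, A. Arzhantsev, I. Aouali, and F. Vasile. Off-policy learning to reason works because it is more pessimistic than you think. arXiv:2605.28150, 2026.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

A. Swaminathan and T. Joachims. Counterfactual risk minimization: Learning from logged bandit feedback. *ICML*, 2015.

M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38:1006–1018, 1990.

Z. Xu, Q. Lu, C. Yu, and T. Zhao. Approximation of log-partition function in policy mirror descent induces implicit regularization for LLM post-training. arXiv:2602.05933, 2026.

Y. Zhang. On KL-regularized policy optimization. arXiv:2610.08963, 2026.

## A Proofs for the critical baselines

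Throughout, $\eta=\alpha/\beta$ and $A=r-p$. We write $[s]$ for $s$ clipped to the interval from $-1$ to $1$. We use three elementary facts.

- **(F1)** The quantity $e^s-1-[s]$ is nonnegative. It is at most $[s]^2$ for $s\le1$ and at most $e^s$ for $s>1$.
- **(F2)** If $w^\alpha>e$, then $w^\alpha=w\,(w^\alpha)^{1-1/\alpha}\le\tau w$. Hence $w^\alpha\le e+\tau w$ for all $w>0$.
- **(F3)** If $|a|\le1$ and $\eta\le1/32$, then $as-s^2/(2\eta)\le as-16s^2\le a[s]-16[s]^2$. The second inequality holds because the concave quadratic peaks between $-1$ and $1$.

### A.1 Reward change under damping

**Lemma 1.** *Fix a prompt and let $I=\mathbb E_{\pi_\alpha}r-p$.*

*(i) For the response-level mixture, put $s=\alpha u$. Then*

$$I\ge\mathbb E(A[s])-2\,\mathbb E([s]^2)-\mathbb E(e^s\mathbf 1_{s>1}),\qquad \mathbb E(e^s\mathbf 1_{s>1})\le\tau .$$

*(ii) For the token-level mixture, put $S=\alpha(u+\Lambda)$ and $R=\alpha\Lambda$. Then*

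$$I\ge\mathbb E(A[S])-8\,\mathbb E([S]^2+[R]^2)-3\tau .$$

*Proof.* (i) The tail bound follows from (F2) and $\mathbb Ew=1$. We have $\pi_\alpha/\mu=e^s/Z$, where $Z=\mathbb Ee^s\le1$ by Jensen's inequality. Since $\mathbb EA=0$ and $|A|\le1$, (F1) gives

$$ZI=\mathbb E\big(A(e^s-1)\big)\ge\mathbb E(A[s])-\mathbb E([s]^2)-\mathbb E(e^s\mathbf 1_{s>1}).$$

Put $m=\mathbb E(1-e^s)_+\le\mathbb E|[s]|$. Then $0\le1-Z\le m$ and $I=\mathbb E\big(r(e^s/Z-1)\big)\ge-m$. Therefore $(1-Z)I\ge-m^2\ge-\mathbb E([s]^2)$. Adding the two bounds proves (i).

(ii) Here $\pi_\alpha/\mu=e^S$, so (F1) gives

$$I\ge\mathbb E(A[S])-\mathbb E([S]^2\mathbf 1_{S\le1})-\pi_\alpha(S>1).\tag{5}$$

Write $R=\sum_zc(z)$, where $c(z)\ge0$ is the contribution of the prefix $z$. The probability of generating any prefix or complete response $z$ is

$$\pi_\alpha(z)=\mu(z)\Big(\frac{\pi(z)}{\mu(z)}\Big)^\alpha\exp\sum_{z'\text{ a proper prefix of }z}c(z').$$

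Let $\mathcal Z$ consist of the prefixes $z$ at which the running sum, including $c(z)$, first exceeds one, together with the complete responses having $R\le1$ and $S>1$. The corresponding events partition $\{R>1\}\cup\{S>1\}$.

For $z\in\mathcal Z$ the exponential factor is at most $e$, so (F2) gives $\pi_\alpha(z)\le e^2\mu(z)+e\tau\pi(z)$. Summing over $\mathcal Z$,

$$\pi_\alpha(S>1)\le e^2\mu(R>1)+e^2\mu(S>1)+e\tau .$$

Substitute this into (5). The claim follows because $[R]^2=1$ on $\{R>1\}$, $[S]^2=1$ on $\{S>1\}$, and $e^2<8$. ∎

### A.2 Baselines at or below the threshold

*Proof of Theorem 1(a).* **Tabular policies.** The problem separates over prompts, and we may assume $0<p<1$. The loss diverges at the boundary of the simplex. A minimizer therefore exists and satisfies the Lagrange condition $\beta\log w+\xi w=r-V$ for some real $\xi$.

If $\xi\ge0$, then $w$ is an increasing function of $r$ with mean one, so $w\ge1$ on correct responses. If $\xi<0$, correct responses have $\beta\log w=1-V-\xi w>0$. In both cases their mixture ratio $w^\alpha/\mathbb Ew^\alpha$ is at least one.

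**Log-linear policies.** Expanding the square gives $G=\beta\mathbb E(Au)-\beta^2\mathbb E(u^2)/2+\beta\mathbb E(DK)$, and $DK\le0$. With $s=\alpha u$, (F3) yields $\eta G\le\mathbb E(A[s]-16[s]^2)$. Lemma 1(i) then gives

$$J(\pi_\alpha)-J(\mu)\ge\eta G(\pi)-\mathbb E(e^s\mathbf 1_{s>1})\ge\eta G(\pi)-\tau .\tag{6}$$

A minimizer has $G\ge0$.

**Autoregressive policies.** We have $r-V\ge0$ and $e^S-1\ge S\ge\alpha u$. Hence

$$J(\pi_\alpha)-J(\mu)=\mathbb E\big((r-V)(e^S-1)\big)\ge\alpha\,\mathbb E\big((r-V)u\big)\ge\eta G(\pi)\ge0 .\qquad∎$$

### A.3 Baselines above the threshold

The constructions use a family in which one direction provides unlimited KL divergence at bounded log-ratio variance. For a shape $h\in(0,1]$ and $\theta>0$, define the negative binomial law on $\ell\in\{0,1,\dots\}$ by

$$P_{h,\theta}(\ell)=c_h(\ell)\,e^{-\theta\ell-h\psi(\theta)},\qquad c_h(\ell)=\prod_{j=0}^{\ell-1}\frac{j+h}{j+1},\qquad\psi(\theta)=-\log(1-e^{-\theta}).$$

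Its mean $m$ and variance $\varsigma^2$ satisfy

$$m=\frac h{e^\theta-1}\le\sqrt h\,\varsigma,\qquad \varsigma^2=h\psi''(\theta)=\frac h{4\sinh^2(\theta/2)}\le\frac h{\theta^2}.\tag{7}$$

For $\gamma\in(0,1)$, let $f(\ell)=c_{(1-\gamma)h}(\ell)/c_h(\ell)\in(0,1]$. The binomial series gives

$$\mathbb Ef=(1-e^{-\theta})^{\gamma h},\qquad|\operatorname{Cov}(f,\ell)|=\frac{d}{d\theta}\mathbb Ef\le\gamma m\le\gamma\varsigma .\tag{8}$$

A *branch* draws $\ell\sim P_{h,\theta}$ and then a final token, which is correct with probability $a_0+a_1f(\ell)$, where $0\le a_1\le1$. The law of the final token given $\ell$ does not depend on $\theta$, and the verifier reads only that token.

Consider a step from $\theta$ to $\theta+\Delta$, where $\Delta>-\theta$. On the branch,

$$u=-\Delta(\ell-m)-K,\qquad K=h\,k(\Delta),\qquad k(\Delta)=\psi(\theta+\Delta)-\psi(\theta)-\Delta\psi'(\theta).$$

The function $k$ does not depend on $h$, and it takes every nonnegative value on $(-\theta,0]$. Let $D$ be the baseline minus the pass rate of the branch, and put $\nu=|\Delta|\varsigma$. The loss decrease conditional on the branch is

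$$G_{\rm br}=\beta\operatorname{Cov}(r,u)-\tfrac12\beta^2\nu^2+\beta DK-\tfrac12\beta^2K^2,\qquad|\operatorname{Cov}(r,u)|\le\gamma\nu .\tag{9}$$

**Lemma 2.** *(i) If $\Delta\ge-\theta/2$, then*

$$G_{\rm br}\le\gamma^2+\max\Big\{\frac{hD^2}{1+2h},\ \frac{\beta h|D|}2\Big\}.$$

*(ii) If $-\theta<\Delta\le0$, then $G_{\rm br}\ge\beta DK-\beta^2K^2/2-\beta^2h-\gamma^2/2$.*

*Proof.* For $\Delta\ge0$, the function $\psi$ decreases, so $K\le\Delta m\le\sqrt h\,\nu$. Thus

$$G_{\rm br}\le\Big(\beta\gamma\nu-\frac{\beta^2\nu^2}4\Big)+\Big(\beta DK-\Big(\frac12+\frac1{4h}\Big)\beta^2K^2\Big)\le\gamma^2+\frac{hD^2}{1+2h}.$$

For $-\theta/2\le\Delta\le0$, Taylor's theorem and (7) give $K\le(\Delta^2/2)(4h/\theta^2)\le h/2$. Hence $G_{\rm br}\le\gamma^2/2+\beta h|D|/2$, which completes (i).

For (ii), use $\nu\le\sqrt h$ and $\beta\gamma\nu\le(\gamma^2+\beta^2\nu^2)/2$ in (9). ∎

*Proof of Theorem 1(b).* In each of the first two constructions we show that every minimizer has $\Delta<-\theta/2$. Minimizers exist because $\nu\to\infty$ as $\Delta\to\infty$ and $K\to\infty$ as $\Delta\downarrow-\theta$.

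**Log-linear policies.** Let $d\in(0,1]$ be a lower bound for $v(p)-p$ on $[p_1,p_2]$. Use one branch with

$$a_0=p_1,\qquad a_1=p_2-p_1,\qquad\gamma=d/4,\qquad h=\min\{1,d^2/(16\beta^2)\}.$$

This class is log-linear with feature $-\ell$. At every $\theta$ we have $D\ge d$, so $\gamma\le D/4$ and $\beta h\le\beta\sqrt h\le D/4$.

By Lemma 2(i), every $\Delta\ge-\theta/2$ has

$$G\le D^2\Big(\frac1{16}+\frac13\Big)=\frac{38}{96}D^2 .$$

By Lemma 2(ii), the negative step with $\beta K=D$ has

$$G\ge D^2\Big(\frac12-\frac1{16}-\frac1{32}\Big)=\frac{39}{96}D^2 .$$

**Autoregressive policies.** Choose $d>0$ and $B\ge1$ with $d\le v\le B$ on $[p_1,p_2]$. Put $q=(1-p_2)/2$ and $\gamma=h$, where $h<1$ is chosen below. A first token, whose law does not depend on $\theta$, selects one of two branches that share $\theta$.

- With probability $q$, the branch has shape $h$ and always fails.
- Otherwise it has shape $h^2$, with $a_0=p_1/(1-q)$ and $a_1=(p_2-p_1)/(1-q)$.

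Responses have at most three tokens, and each next-token law is log-linear. The total decrease $G$ is the weighted average of the branch decreases. Both branch gaps have magnitude at most $B$, and the failing branch has gap $D_0\ge d$.

By Lemma 2(i), every $\Delta\ge-\theta/2$ has

$$G\le h^2+hB^2+\beta hB .$$

Now take the negative step with $\beta hk(\Delta)=D_0$. On the second branch, $\beta K=hD_0\le hB$. Lemma 2(ii) gives

$$G\ge\tfrac12qd^2-hB^2-\tfrac12h^2B^2-\beta^2h-\tfrac12h^2 .$$

For small enough $h$, this exceeds the preceding bound by at least $qd^2/4$, uniformly in $\theta$.

**The iterates.** In both constructions $0<\theta_{t+1}\le(1-\alpha/2)\theta_t$. By (8), there is a fixed $c>0$ such that

$$J(\pi_\theta)=p_1+(p_2-p_1)(1-e^{-\theta})^{c}.$$

This function increases strictly from $p_1$ to $p_2$ and is at most $p_1+\theta^c$. The claims follow.

**Tabular policies.** Suppose $V=v(p)>1$. Take three responses with rewards $(1,0,0)$ and $\mu=(p,1-p-\varepsilon,\varepsilon)$. Give the first two the ratios $e^{(r-V)/\beta}<1$, and assign the remaining mass to the third. The third log-ratio lies in $[0,\log(1/\varepsilon)]$, so this policy's loss tends to zero with $\varepsilon$. Every minimizer therefore has reward tending to $pe^{(1-V)/\beta}<p$. ∎

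### A.4 Collapse with finite batches

*Proof of Proposition 1.* We first treat the expected sampled loss. Let $V_j=\mathbb E(v(\widehat p_i)\mid r_i=j)$. Then $0\le V_0\le V_1\le1$, and

$$\mathbb E(\widehat A_i\mid y_i)=(1-V_1+V_0)\,r_i-V_0 .$$

The expected decrease on a branch thus has the form (9). The covariance is multiplied by a number in $[0,1]$, and $D=-\mathbb E(\widehat A_i\mid\text{branch})$ has magnitude at most one. Lemma 2 still applies.

In the log-linear case, $D=\mathbb E(v(\widehat p)-\widehat p)$ is continuous and positive on $[p_1,p_2]$, because mixed groups have positive probability. In the autoregressive case, $D_0=V_0\ge(1-1/n)p\ge p_1/2$. Use these lower bounds as $d$ in Appendix A.3. The constructions give a nonnegative upper bound on the expected decrease for $\Delta\ge-\theta/2$, and a negative step that exceeds this bound by a margin $\omega>0$ independent of $\theta$.

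It remains to transfer the margin to a realized batch. Collect the pairs $(\Delta\varsigma,K)$ of all branches into a vector $\zeta$. The realized decrease is a quadratic polynomial in $\zeta$ with no constant term. Up to fixed factors, its coefficients are averages over $N$ independent groups of branch indicators multiplied by $1$, $Y$, $Y^2$, $\widehat A$ or $\widehat AY$, where $Y=(\ell-m)/\varsigma$.

For shape $h$, the fourth moment is $\mathbb EY^4=3+6/h+1/\varsigma^2$, which is bounded over $0<\theta\le\theta_0$. For any fixed $\varepsilon>0$, Chebyshev's inequality therefore gives, with probability at least $1-C/N$,

$$|\widehat G-\mathbb E\widehat G|\le\varepsilon(\|\zeta\|+\|\zeta\|^2)\qquad\text{for all }\Delta .$$

By (9), $\mathbb E\widehat G\le C_1\|\zeta\|-c_1\|\zeta\|^2$ with positive constants independent of $\theta$. For small $\varepsilon$, both decreases are negative outside a fixed ball and differ by at most $\omega/3$ inside it. The chosen negative step has positive expected decrease, so it lies in the ball. It therefore beats every $\Delta\ge-\theta/2$ on the realized batch.

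On this event, sampled minimizers exist and give $\theta_{t+1}\le(1-\alpha/2)\theta_t\le\theta_0$. Conditioning on the past and taking a union bound over $T$ iterations completes the proof. ∎

### A.5 The reward certificate

*Proof of Theorem 2.* In case (i), set $S=\alpha u$ and $R=0$. In case (ii), use $S$ and $R$ from Lemma 1. Fix $\pi$, and write $Q_i=[S_i]^2+[R_i]^2$ and $Q=\mathbb EQ_i$. In both cases, Lemma 1 implies

$$\mathbb E(A[S])-8Q\le J(\pi_\alpha)-J(\mu)+3\tau .\tag{10}$$

Expanding the loss and applying (F3),

$$\eta\widehat G=\frac1{Nn}\sum_i\Big(\widehat A_iS_i-\frac{S_i^2+R_i^2}{2\eta}\Big)\le\frac1N\sum_{j=1}^NX_j,\qquad X_j=\frac1n\sum_{i\in\text{group }j}\big(\widehat A_i[S_i]-16Q_i\big).$$

The $X_j$ are independent and identically distributed. Put $\kappa=1-1/n\in[1/2,1]$. The advantage $\widehat A_i$ equals $\kappa$ times the leave-one-out advantage, so

$$\mathbb EX_j=\kappa\,\mathbb E(A[S])-16Q .$$

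Since $Q_i\le2$, each summand of $X_j$ has magnitude at most $(1+16\sqrt2)\sqrt{Q_i}\le24\sqrt{Q_i}$. Thus $\mathbb EX_j^2\le576Q$. Also $X_j\le1$. The inequality $e^z\le1+z+z^2$ for $z\le1$ now yields

$$\mathbb Ee^{X_j/72}\le\exp\Big(\frac{\mathbb EX_j+8Q}{72}\Big).$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ every $\pi\in\Pi$ satisfies

$$\frac1N\sum_jX_j\le\kappa\,\mathbb E(A[S])-8Q+\frac{72\log(|\Pi|/\delta)}N .\tag{11}$$

Using $-8Q\le-8\kappa Q$ and (10), we obtain

$$\eta\widehat G\le\kappa\big(J(\pi_\alpha)-J(\mu)+3\tau\big)+\frac{72\log(|\Pi|/\delta)}N .$$

Divide by $\kappa$ and use $\widehat G\ge0$. ∎

Both sides of (11) are Lipschitz in $(S,R)$ for the supremum norm, with an absolute constant. For an infinite class, $|\Pi|$ can therefore be replaced by the size of a $1/N$-net of these pairs, at an additional cost $O(1/N)$.

*Proof of Corollary 1.* The sampled minimizer has $\widehat G\ge0$, and its expected decrease given the past is at least $G_t$. Integrating the tail bound of Theorem 2 shows that the expected reward gain given the past is at least $\eta G_t-\epsilon$. Summing over $t$ and using $0\le J\le1$ proves the first claim.

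For the second, fix a prompt, put $\sigma^2=p(1-p)$, and take $\pi\propto\mu e^{r/\lambda}$. Then $u=A/\lambda-K$, where $K=\log\mathbb Ee^{A/\lambda}\le\sigma^2/\lambda^2$. In particular, $\mathbb E(u^2)\le2\sigma^2/\lambda^2$.

Let $k_j$ be the next-token divergence $\mathrm{KL}(\mu\|\pi)$ at the $j$th prefix. Jensen's inequality gives $\Lambda\le\sum_jk_j$, and the chain rule gives $\mathbb E\sum_jk_j=K$. Given the $j$th prefix, the expectation of $\sum_{i\ge j}k_i$ is the KL divergence between the continuation laws. These laws again differ by the tilt $e^{r/\lambda}$, so that divergence is at most $1/(4\lambda^2)$. Hence

$$\mathbb E\Lambda\le K,\qquad\mathbb E(\Lambda^2)\le2\,\mathbb E\sum_jk_j\sum_{i\ge j}k_i\le K .$$

It follows that $\mathbb E\big((u+\Lambda)^2+\Lambda^2\big)\le7\sigma^2/\lambda^2$ and $\mathbb E\big(A(u+\Lambda)\big)\ge\sigma^2(\lambda^{-1}-\lambda^{-2})$. The expected decrease at this prompt is therefore at least

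$$\frac{\beta\sigma^2}{2\lambda}\Big(1-\frac{1+7\beta}\lambda\Big)\ge\frac{\beta\sigma^2}{4\lambda}.$$

The same bounds hold for the original loss, with $\Lambda$ replaced by zero. Average over prompts and apply the first claim. ∎

### A.6 Global convergence

*Proof of Theorem 3.* Put $a=\theta_\star/\beta$ and $\|\Delta\|_\Phi=\|\Phi\Delta\|_\infty$. Then $\|a\|_\Phi\le1/\beta$, and any step $\Delta$ has $|u|\le\|\Delta\|_\Phi$.

At the current policy, let $\sigma_x^2=\operatorname{Var}_\mu(\bar r\mid x)$ and $\sigma^2=\mathbb E_x\sigma_x^2$. Let $W$ be diagonal with entries $\rho(x)\mu(y\mid x)\mu(y'\mid x)/2$, so that $F=\Phi^\top W\Phi$ is the average feature covariance. The residual $r-\bar r$ has mean zero given the features. By (3), the regression step is therefore $\Delta_1$, where

$$\Delta_\lambda=\arg\min_\Delta\ (\Delta-a)^\top F(\Delta-a)+\lambda\,\mathbb E_xK_x(\Delta)^2,\qquad\lambda\in[0,1].$$

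Each $K_x$ is nonnegative and convex, so these objectives are strongly convex. The path $\Delta_\lambda$ is continuous, and $\Delta_0=a$.

**Step 1: the loss decreases.** The step $\sigma^2a$ has $|\beta u|\le\sigma^2$ and $\beta\mathbb E(Au)=\sigma^4$. The minimizer therefore satisfies

$$G\ge\sigma^4/2 .\tag{12}$$

**Step 2: small variance forces an almost exact PMD step.** Let $\sigma_0^2=\beta^2\rho_{\min}e^{-2/\beta-1}/\Gamma$. We claim that

$$\sigma^2\le\sigma_0^2\quad\Longrightarrow\quad\|\Delta_1-a\|_\Phi\le\frac{\sigma^2}{2\sigma_0^2}.\tag{13}$$

Taylor's theorem gives $K_x(a)\le e^{1/\beta}\sigma_x^2/(2\beta^2)$. For $\lambda>0$, comparison with $a$ gives $\mathbb E_xK_x(\Delta_\lambda)^2\le\mathbb E_xK_x(a)^2$. Since $\mathbb E_x\sigma_x^4\le\sigma^4/\rho_{\min}$, we obtain

$$\max_xK_x(\Delta_\lambda)\le\frac{e^{1/\beta}\sigma^2}{2\beta^2\rho_{\min}} .$$

We have $\nabla K_x=\operatorname{Cov}_\mu(w,\phi\mid x)$. Stationarity at $\Delta_\lambda$ thus reads

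$$F(\Delta_\lambda-a)=-\lambda\,\Phi^\top Wz,\qquad z_{x,y,y'}=K_x\,\big(w(x,y)-w(x,y')\big).$$

Put $E_\lambda=\|\Delta_\lambda-a\|_\Phi$. Because $0<w\le e^{1/\beta+E_\lambda}$, the definition of $\Gamma$ gives

$$E_\lambda\le\Gamma\|z\|_\infty\le\frac{\sigma^2}{2\sigma_0^2}\,e^{E_\lambda-1}.$$

If $\sigma^2\le\sigma_0^2$, this rules out $E_\lambda=1$. Since $E_0=0$, continuity gives $E_1<1$. Substituting into the last display proves (13).

**Step 3: the reward increases.** If $\sigma^2\le\sigma_0^2$, then (13) gives $\alpha u\le\alpha(1/\beta+1/2)\le1$. The tail term in (6) vanishes, and by (12) the reward rises by at least $\eta\sigma^4/2$.

For the other case, we check that $\tau\le\eta\sigma_0^4/4$. The step-size conditions give $\beta\ge32\alpha$ and $(\rho_{\min}/\Gamma)^2\ge e^{-1/(2\alpha)}$. Hence

$$\frac{\eta\sigma_0^4}{4\tau}=\frac{\alpha\beta^3\rho_{\min}^2}{4e^3\Gamma^2}\,e^{1/\alpha-4/\beta}\ \ge\ \frac{8192}{e^3}\,\alpha^4e^{3/(8\alpha)}\ \ge\ \frac{8192}{e^3}\Big(\frac{3e}{32}\Big)^4>1 .$$

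By (6) and (12), both cases give $J(\pi_{t+1})-J(\pi_t)\ge\eta\sigma^4/4$.

**Step 4: the limit.** Since $J\le1$, Step 3 forces $\sigma^2\to0$ along the iterates. By (13), the regression steps converge to $a$. Thus $\theta_t=t\alpha a+o(t)$, and

$$\log\pi_t(y\mid x)=-\eta t\Big(\max_{y'}\bar r(x,y')-\bar r(x,y)\Big)+o(t).$$

Summing over the finitely many suboptimal responses gives the stated rate.

**Finite baseline temperatures.** Take one prompt and a feature $\phi\in\{0,1\}$, with respective pass probabilities $1/4$ and $1/2$. Suppose $J(\pi_t)\to1/2$. Then $\theta_t\to\infty$ and $\varepsilon_t=\pi_t(\phi=0)\to0$. Write $u_0,u_1$ for the log-ratios at the two feature values. Up to a term independent of the candidate, twice the loss is

$$(1-\varepsilon_t)\big(\beta u_1-\tfrac12+V\big)^2+\varepsilon_t\big(\beta u_0-\tfrac14+V\big)^2,$$

where $V\to v(1/2)>1/2$. For large $t$, the class contains a candidate with $\beta u_1=1/2-V$. It has $0\le u_0\le\log(1/\varepsilon_t)$, so its value tends to zero. Every minimizer must then have $\beta u_1\to1/2-v(1/2)<0$. Hence $\theta_t$ eventually decreases, a contradiction. ∎

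### A.7 Two examples

**Damping is necessary.** Take $\mu=(1/2,1/3,1/6)$, $\phi=(-1,0,1)$ and $r=(0,1,0)$. Then $\operatorname{Cov}(r,\phi)=1/9$, and by (3) the mean-baseline step satisfies

$$\beta\Delta\operatorname{Var}(\phi)+\beta K(\Delta)K'(\Delta)=1/9 .$$

Both terms on the left have the sign of $\Delta$, so $\Delta>0$. The bounds $\operatorname{Var}(\phi)\le1$, $K'\le2$ and $K\le2\Delta$ give $\Delta\ge1/(45\beta)$. Comparing the second response with the third yields $J(\pi_\alpha)\le2e^{-\alpha/(45\beta)}$.

**The stop-token model.** For $b=0.5$, the gap $v(p)-p$ is concave and exceeds $0.005$ at both $p=0.01$ and $p=0.99$. It is larger for smaller $b$. With $\beta=0.001$, the log-linear construction in Appendix A.3 therefore allows $h=1$.

The length is then geometric, with stop logit $\log(e^\theta-1)$. Halving $\theta$ lowers this logit by more than $\log2$. The collapse thus also occurs when damping is applied to the stop logit.

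With the mean baseline, the loss (3) is strictly convex in $\Delta$ and has derivative $-\beta\,dJ/d\theta<0$ at zero. Its minimizer is positive and depends continuously on $\theta$. For every $\alpha\in(0,1]$, the iterates therefore increase without a finite limit, and $J(\pi_t)\to p_2=0.99$.
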